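# When Free Proxy Outcomes Hurt: The Regret Exponent of Residual Horizon Optimization with Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive experiments select a treatment by reallocating samples over a few batches. Residual horizon optimization (RHO) does this by repeatedly computing the best static plan for the remaining budget, and RHOPE adds proxy outcomes generated by a large language model. Proxies are known to improve the value of the static plan. We ask whether they also improve the policy that is actually run. For $K$ exchangeable Gaussian arms and budget $n=K^{1+\delta}$, we bound the Bayes simple regret from below by $K^{e-o(1)}/n$, where $e$ is given by a scalar recursion, and we prove matching upper bounds in several regimes. Free, correctly specified proxies can multiply the regret by $K^{1-\varepsilon}$, and so can observing them one batch earlier. No loss can exceed order $K$. In another regime, proxies reduce the regret by a power of $K$. For $\delta>0$, a small sampling floor restores the optimal exponent.

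## 1 Introduction

In fixed-budget best-arm identification, an experimenter samples $K$ arms in a few batches and then recommends one. The Bayes-optimal design is a dynamic program that is rarely solvable. RHO (Che and Namkoong, 2023) replaces it by a sequence of static problems: it plans the whole remaining budget, executes one batch of the plan, and plans again.

Shi and Li (2026) add proxy outcomes, which are observed for every arm at no sampling cost. RHOPE sees the current batch's proxies before allocating, and RHOPE-Delayed sees them afterwards. Their Theorem 3 orders the planning values as RHO $\le$ RHOPE-Delayed $\le$ RHOPE. Their Proposition 2 shows that proxies lower a regret guarantee by a fixed fraction. Two questions remain.

The first concerns realized regret. Every plan but the last is abandoned after one batch, so an ordering of plans need not order the policies. Does the experimenter gain from the proxies?

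The second concerns the benchmark. The known guarantee is that these planners do no worse than a static design. With many arms, this leaves a factor of order $K$ undetermined. Where in that range do they fall?

Both answers come from one mechanism. A static plan gives no credit for screening, because it does not anticipate acting on the result. When the planner has no ranking of the arms and an ample budget, it samples all of them and screens them as a side effect. When it has a weak ranking, it concentrates on the highest-ranked arms and moves down the ranking only slowly. Proxies supply such a ranking.

**Contributions.** We make three contributions.

*First,* we derive the regret exponent of the three planners as $K\to\infty$ (Theorem 1). The lower bound holds for all parameters. It is attained whenever the budget is proportional to $K$, whenever at most two batches are optimized, and in further cases.

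*Second,* we show that each inequality between planning values can be reversed for realized regret by a factor $K^{1-\varepsilon}$ (Corollary 1). The arms are exchangeable, the prior is correct, the moments are known, and every plan is solved exactly. We also show that a larger sample can make RHO polynomially worse.

*Third,* we analyze equal batches with a uniform first batch, the schedule used by Shi and Li. When the budget is proportional to $K$, proxies give a polynomial gain, while adding batches can cause a polynomial loss (Corollary 2). When the budget is polynomially larger, this schedule attains the optimal exponent (Proposition 1).

## 2 Related Work

**Residual horizon optimization.** Che and Namkoong (2023) prove that RHO improves on static designs, as open-loop feedback control does in general (Bertsekas, 2005). Che et al. (2024) extend this guarantee to other objectives. Che and Namkoong also identify the limit of a single plan, at a fixed state, as the remaining budget grows. That limit is a square-root rule called density Thompson sampling. Lemmas 2 and 3 below are counterparts that hold as the number of arms grows and cover the arms a plan neglects. We know of no earlier determination of RHO's realized regret with many arms.

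**Paradoxes of information.** The value of information need not be concave (Radner and Stiglitz, 1984). Frazier and Powell (2010) show that a one-stage design may therefore ignore some of many identical alternatives. Ignoring them is optimal in their problem, whereas we measure its cost when later stages exist. Information cannot hurt an optimal decision maker (Blackwell, 1953), and Iqbal and Rainforth (2026) characterize the other decision rules that it can hurt. For prediction-powered methods, Mani et al. (2025) and Shi and Li (2026) identify losses caused by estimating a regression coefficient. No coefficient is estimated here.

**Bayesian best-arm identification.** Komiyama et al. (2024) obtain Bayes simple regret of order $1/n$ for a fixed number of arms by localizing errors to near ties. We use the same idea in Lemma 3. Ryzhov (2016) and Komiyama (2022) show that Bayesian rules can under-sample arms on a fixed instance. Our losses occur on average over the planner's own prior.

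## 3 Problem Setup

We use the Gaussian sequential experiment of Shi and Li (2026) with exchangeable arms. Arm $a\in[K]$ has mean $h_a=\theta_a+\phi_a$. The residual components $\theta_a\sim\mathcal N(0,1-Q)$ and the proxy components $\phi_a\sim\mathcal N(0,Q)$ are all independent, with $0<Q<1$. The proxy–outcome correlation satisfies $0<|\varrho|<1$, and $r:=1-\varrho^2$.

Batch $t=0,\dots,T-1$ has size $n_t$, and $n=\sum_tn_t$. The experimenter divides the batch into nonnegative real amounts $x_{t,a}$. For every arm, she receives independent Gaussian signals of $\theta_a$ with precision $x_{t,a}/r$ and of $\phi_a$ with precision $n_t/\varrho^2$. RHO instead observes $h_a$ with precision $x_{t,a}$, which is formally the case $Q=0$, $r=1$. In the notation of Shi and Li, after centering, $\theta_a=\theta^{(1)}_a/\tau$, $\phi_a=\lambda\theta^{(2)}_a/\tau$ and $n_t=b_t\tau^2/s^2$. Our $n$ therefore measures the budget in signal-to-noise units.

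The recommendation $\hat a$ maximizes the terminal posterior mean. Write $H=\max_ah_a$ and $H_{-a}=\max_{b\ne a}h_b$. The Bayes simple regret is $\mathfrak R=\mathbb E[H-h_{\hat a}]$.

**Plans.** We call the optimized batches *rounds* and number them $j=1,\dots,J$. Let $\mathbb P_j$ and $\mathbb E_j$ condition on the information available when round $j$ is planned. At that time the $h_a$ are independent $\mathcal N(m_a,\sigma_a^2)$. Here $\sigma_a^2=\alpha_a+\beta$, where $\alpha_a$ and $\beta$ are the posterior variances of $\theta_a$ and $\phi_a$. Let $\bar\beta\le1/n$ be the terminal variance of $\phi_a$.

A *plan* is a vector $y\in\mathbb R_+^K$ of future samples, with total $|y|$. Set
$$
\alpha_a(y)=\big(\alpha_a^{-1}+y_a/r\big)^{-1},\qquad w_a=\alpha_a(y)+\bar\beta,\qquad V_a=\sigma_a^2-w_a .
$$
Under the plan, the terminal posterior means are $\mu_a\sim\mathcal N(m_a,V_a)$ and the errors are $h_a-\mu_a\sim\mathcal N(0,w_a)$, all independent. The value and regret of the plan are
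$$
U(y)=\mathbb E_j\max_a\mu_a,\qquad R(y)=\mathbb E_jH-U(y).
$$

With remaining budget $N$, each planner maximizes $U$ subject to $|y|=N$ and executes $(n_t/N)y$. This is the single-simplex problem of Shi and Li. Any measurable choice of maximizer is allowed.

Let $\mathcal R_j$ be the regret of the optimal plan in round $j$. The unexecuted part of a plan is feasible in the next round, and the last plan is executed in full. Hence
$$
\mathbb E_j\mathcal R_{j+1}\le\mathcal R_j,\qquad \mathfrak R=\mathbb E\mathcal R_J. \tag{1}
$$
Throughout, $c$ and $C$ denote positive constants that do not depend on $K$.

**Assumption 1 (Many arms).** $K\to\infty$ with $T,Q,\varrho$ fixed. The budget satisfies $n\ge cK$ and $n=K^{1+\delta+o(1)}$ for some $\delta\ge0$. Every round has size at least $cn$. The experiment starts in one of two ways:

- *Optimized start:* every batch is a round, so $J=T$. This is Algorithms 1 and 2 of Shi and Li as displayed.
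- *Uniform start:* the first batch gives a fixed amount $q>0$ to each arm, so $J=T-1$. This falls under their Proposition 2.

In round 1 we have $m_a=\sqrt{v_K}\,\zeta_a$ and $\sigma_a^2=1-v_K$, where the *scores* $\zeta_a$ are i.i.d. standard normal. The limit $v=\lim v_K$ is the share of the variance of an arm mean that is already explained when planning begins.

**Table 1: The explained share $v$.**

| Start | RHO | RHOPE-Delayed | RHOPE |
|---|---|---|---|
| Optimized | $0$ | $0$ | $Q$ |
| Uniform | $\frac q{1+q}$ | $1-\big(\frac1{1-Q}+\frac qr\big)^{-1}$ | $1-\big(\frac1{1-Q}+\frac qr\big)^{-1}$ |

**Benchmarks.** Let $c_K=\mathbb EH\asymp\sqrt{\log K}$. A symmetric static design with terminal variance $w$ has regret $c_K(1-\sqrt{1-w})$, which lies between $c_Kw/2$ and $c_Kw$. By (1), each planner does at least as well as uniform allocation. No policy does better than giving the entire budget to every arm. Each planner therefore satisfies
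$$
c\,c_K\le n\mathfrak R\le C\,c_KK . \tag{2}
$$
We say that a policy has *exponent* $e$ if $\mathfrak R=K^{e+o(1)}/n$. Exponent $0$ is the best possible, and uniform allocation has exponent $1$.

## 4 Structure of Residual Horizon Plans

The objective $U$ is neither concave nor separable across arms. This section gives the three facts about its global maximizer that we need. All proofs are in Appendix A.

### 4.1 The Price of Budget

Although $U$ is not concave in the plan, it is convex in the reciprocal of the plan's scale. This bounds the cost of freeing budget for other arms.

**Lemma 1 (Price of budget).** Let $0<\gamma\le1$.

1. Every plan satisfies $R(\gamma y)\le R(y)/\gamma$.
2. At an optimal plan $y$ of round $j$, all arms with $y_a>0$ have a common marginal value $\Lambda_j=\partial U/\partial y_a$. It satisfies
$$
\Lambda_jN\le\mathcal R_j,\qquad U(y)-U(\gamma y)\le\Lambda_jN\,\frac{1-\gamma}{\gamma}.
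$$

### 4.2 Square-Root Allocation

Put $L=\log K$ and $u=\sqrt{2L}$. A sequence is *negligible* if it is smaller than every power of $1/K$ for large $K$. We write $X\lesssim Y$ if $X\le K^{o(1)}Y+\varepsilon_K$ with $\varepsilon_K$ negligible. Both error terms are deterministic and uniform over arms and states. Negligible terms remain negligible when summed over arms or multiplied by $n$.

In round $j$, an arm is a *contender* if its posterior mean was at least $u-L^{1/3}$ in some round $i\le j$. Any other arm is *open* if $\alpha_a>L^{-1/2}$ and *closed* otherwise. The set $O_j$ of open arms decreases with $j$. Let
$$
p_{j,a}=\mathbb P_j(h_a=H),
$$
which is a martingale in $j$.

The next two lemmas hold on an event $\mathcal G_j$, defined in Appendix A.1. It is determined by the information in round $j$, and its complement has negligible probability.

**Lemma 2 (Likely arms are sampled).** Fix $\epsilon>0$. Under the optimal plan of round $j$, every open arm with $y_a\le nK^{-\epsilon}$ satisfies
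$$
p_{j,a}\lesssim\Lambda_j(1+y_a)^2 .
$$

**Lemma 3 (Regret of the optimal plan).** However the earlier batches were allocated,
$$
n\mathcal R_j\lesssim\Big(\sum_{a\in O_j}\sqrt{p_{j,a}}\Big)^2+W_j .
$$
Here $W_j\ge0$, $\mathbb EW_j\lesssim1$, and $W_j=0$ when there is no contender.

Informally, an open arm receives about $\sqrt{p_{j,a}/\Lambda_j}$ samples, and arms with $p_{j,a}$ far below $\Lambda_j$ receive almost none. The neglected arms then set the price in the next round.

## 5 Theoretical Analysis

### 5.1 The Regret Exponent

For $0<v<1$ and $z\le1/\sqrt v$, define
$$
\ell(z)=\frac{(1-\sqrt v\,z)^2}{1-v},\qquad \Psi(z)=2-2z^2-\ell(z).
$$
For $|z|<1$, about $K^{1-z^2}$ arms have score near $zu$, and each is best with probability about $K^{-\ell(z)}$. The function $\ell$ is strictly decreasing. The function $\Psi$ is strictly concave, with maximizer $z_0=\sqrt v/(2-v)$.

Define $z_0>z_1\ge z_2\ge\cdots$ and $e_1\ge e_2\ge\cdots$ by
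$$
\ell(z_j)=\ell(z_{j-1})+2z_{j-1}^2+2\delta,\qquad e_j=\Psi(z_{j-1}). \tag{3}
$$
Direct substitution gives
$$
e_1=\frac{2(1-v)}{2-v},\qquad \ell(z_j)=2+2\delta-e_j,\qquad e_{j+1}=e_j-2\delta-2z_j^2 . \tag{4}
$$
We write $e^+=\max(e,0)$.

**Theorem 1 (Regret exponent).** Under Assumption 1, consider any of the three planners whose explained share $v$ is positive. Then
$$
\mathfrak R\ge K^{e_J^+-o(1)}/n .
$$
The planner has exponent exactly $e_J^+$ in each of the following cases:

- (a) $z_{J-1}\ge0$. This holds when $\delta=0$ and for all sufficiently small $\delta>0$.
- (b) $v\ge1/2$.
- (c) $J\le2$.

In the remaining cases, $\mathfrak R\le K^{e_2^++o(1)}/n$.

The number $z_j$ is a cutoff. As long as $e_j>0$, arms whose scaled scores $\zeta_a/u$ lie below it by a fixed margin receive almost nothing in the first $j$ rounds. When the cutoff is positive, these are all but a vanishing fraction of the arms.

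The next result covers planners that have no initial ranking or are forced to screen.

**Proposition 1 (Screening restores the optimal exponent).** Let $n=K^{1+\delta+o(1)}$ with $\delta>0$.

1. Suppose the last batch has size at least $cn$ and is optimized, and the earlier batches give every arm at least $\sqrt{\log K}$ samples. Then the exponent is $0$.
2. Under Assumption 1 with an optimized start and $T\ge2$, RHO and RHOPE-Delayed have exponent $0$.

The floor in part 1 uses a vanishing share of the budget.

### 5.2 When Proxy Outcomes Hurt

The regret of the first plan has exponent $e_1$, which decreases in $v$. This agrees with the comparison of planning values by Shi and Li. The realized exponent is not monotone in $v$, as Table 2 shows.

**Table 2: Exponents for two rounds and $n=K^{1.05}$, evaluated from (4).**

| Explained share $v$ | 0.001 | 0.01 | 0.1 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|---|---|
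| First plan, $e_1$ | 1.00 | 0.99 | 0.95 | 0.86 | 0.67 | 0.40 |
| Realized, $e_2^+$ | 0 | 0.47 | 0.84 | 0.75 | 0.47 | 0 |

For example, take two optimized batches and $Q=0.1$. Then the regret of RHOPE exceeds that of RHO by a factor of about $K^{0.84}$.

**Corollary 1 (Both comparisons can be reversed).** Fix $\varrho\ne0$, $0<Q<1/2$ and $T\ge2$, and let $\delta>0$ be sufficiently small.

1. With an optimized start, RHO and RHOPE-Delayed have exponent $0$, while RHOPE has exponent greater than $(1-2Q)/(1-Q)$.
2. With $T\ge3$ and a uniform start with sufficiently small $q$, RHO has exponent $0$. Both RHOPE-Delayed and RHOPE have exponent greater than $(1-2Q)/(1-Q)$.
3. Let $T=3$ and $\eta>0$. There is a uniform start for which RHO has exponent $0$, but has a positive exponent once all three batch sizes are multiplied by $1+\eta$.

Part 1 isolates the early observation of proxies, and part 2 isolates their use in estimation. As $Q\downarrow0$, the exponent of the loss tends to $1$. By (2), no larger exponent is possible.

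### 5.3 Equal Batches with a Uniform Start

In part 2 of Corollary 1, the uniform batch is a vanishing share of the budget. Suppose now that all batches are equal and the first is uniform. For $\delta>0$, Proposition 1 shows that all three planners have exponent $0$. For a budget proportional to $K$, Theorem 1(a) applies.

**Corollary 2 (Equal batches).** Let $n=\kappa K$ with $\kappa>0$ fixed. Use $T\ge2$ equal batches, the first of them uniform. Each planner has exponent $e_{T-1}^+$, computed with $\delta=0$ and $q=\kappa/T$. Moreover:

1. RHOPE and RHOPE-Delayed have the same exponent. It is strictly smaller than that of RHO whenever the latter is positive.
2. The exponent of RHO equals $4/(4+\kappa)$ when $T=2$, and exceeds $1-\kappa/T$ for every $T$. Hence $T\ge\kappa+4$ batches are polynomially worse than two.

In part 1 the ratio of the regrets tends to zero polynomially, although the ratio of the uniform-allocation guarantees tends to a positive constant.

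In part 2, adding batches shrinks the uniform batch, and the planner never makes up the lost screening. For even $T$, a $T$-batch policy with the same first batch can imitate the two-batch policy. Taking $\kappa$ large and then $T$ large shows that RHO can be a factor $K^{1-\varepsilon}$ from optimal under this schedule as well.

## 6 Conclusion

Better information improves a static plan, but it can remove the screening on which replanning depends. With many arms, proxies can change the regret by a power of $K$ in either direction. A uniform first batch or a sampling floor is therefore a substantive part of the method.

Our results concern exact plans in the Gaussian sequential experiment. The $K^{o(1)}$ factors converge slowly, and we make no claim about experiments with few arms. When $J\ge3$, $v<1/2$ and $z_{J-1}<0$, we have only placed the exponent between $e_J^+$ and $e_2^+$.

## References

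- Bertsekas, D. P. (2005). *Dynamic Programming and Optimal Control*, Vol. I, 3rd ed. Athena Scientific.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*.
- Che, E., Jiang, D., Namkoong, H., and Wang, J. (2024). Optimization-driven adaptive experimentation. arXiv:2408.04570.
- Che, E., and Namkoong, H. (2023). Adaptive experimentation at scale: A computational framework for flexible batches. arXiv:2303.11582.
- Frazier, P. I., and Powell, W. B. (2010). Paradoxes in learning and the marginal value of information. *Decision Analysis*.
- Iqbal, S., and Rainforth, T. (2026). Designing experiments for external decision makers. arXiv:2610.22032.
- Komiyama, J. (2022). Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification. arXiv:2202.05193.
- Komiyama, J., Ariu, K., Kato, M., and Qin, C. (2024). Rate-optimal Bayesian simple regret in best arm identification. *Mathematics of Operations Research*. arXiv:2111.09885.
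- Mani, P., et al. (2025). No free lunch: Non-asymptotic analysis of prediction-powered inference. Preprint.
- Radner, R., and Stiglitz, J. E. (1984). A nonconcavity in the value of information. In *Bayesian Models in Economic Theory*.
- Ryzhov, I. O. (2016). On the convergence rates of expected improvement methods. *Operations Research*.
- Shi, B., and Li, B. (2026). RHOPE: LLM-augmented adaptive experimental design with complex contextual information. arXiv:2611.33767.

## Appendix A: Proofs

### A.1 Preliminaries

All statements are for sufficiently large $K$. Let $\varphi_V$ be the $\mathcal N(0,V)$ density, and put $f_a(x)=\mathbb P_j(h_a\ge x)$. Then $p_{j,a}=\mathbb E_jf_a(H_{-a})$.

We have $\beta=O(1/K)$ in every round except round 1 of RHOPE-Delayed with an optimized start. That round has $v_K=0$ and no closed arms. Thus a closed arm always has $\sigma_a^2\le2L^{-1/2}$, and
$$
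f_a(u-2)\le\exp(-cL^{7/6})\quad\text{for closed }a. \tag{5}
$$

**The event $\mathcal G_j$.** Let $D$ consist of the first $\lceil K/L^2\rceil$ arms. Call an arm *strong* if $a\in D$, $h_a\ge u-1$ and $\zeta_a\ge z_0u$. For integer $k$, let $S_k=\{a:k\le\zeta_a<k+1\}$. Conditions involving scores are imposed only in the setting of Theorem 1.

The event $\mathcal G_j$ requires the following in all rounds $i\le j$:

- (G1) $\max_a|m_a|\le L$.
- (G2) $\sum_a\mathbb P_i(h_a\ge u-L^{1/3})\le\exp(L^{0.9})$.
- (G3) $\mathbb P_i(\text{fewer than two arms are strong})\le\exp(-L^2)$.
- (G4) $S_k$ is empty for $|k|>L$, and $|S_k|\le L^2+6\,\mathbb E|S_k|$ otherwise.

Each condition fails with negligible probability:

- For (G1), $m_a$ is a conditional expectation of a standard normal variable, so it is sub-Gaussian by Jensen's inequality.
- For (G2), the number of arms with $h_a\ge u-L^{1/3}$ is binomial with mean at most $\exp(uL^{1/3})$. By Chernoff's bound, it exceeds $\frac12\exp(L^{0.9})$ with probability at most $\exp(-2L^2)$. Apply Markov's inequality to the posterior probability of this event, and use that the count is at most $K$.
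- For (G3), $\zeta_a\mid h_a\sim\mathcal N(\sqrt{v_K}h_a,1-v_K)$ and $z_0<\sqrt v$. So an arm with $h_a\ge u-1$ meets the score condition with probability at least $1/2$. The number of strong arms is therefore binomial with mean at least $\exp(u)/L^3$, and it is below two with probability at most $\exp(-2L^2)$. Apply Markov's inequality again.
- Condition (G4) follows from the Gaussian tail bound and Chernoff's bound.

By (G2), there are at most $2J\exp(L^{0.9})=K^{o(1)}$ contenders. By (G3), $\mathbb P_j(H_{-a}<u-1)$ is negligible for every arm. In every state, $\mathcal R_j\le\mathbb E_j\max_a(h_a-\mu_a)\le u$. Hence the complement of $\mathcal G_j$ contributes negligibly to expected regrets.

**A Gaussian comparison.** Let $a$ be open. Suppose $x,x'\ge u-5$, $|x-x'|\le1$ and $\sigma_a^2-3L^{-2}\le V\le\sigma_a^2$. Then
$$
f_a(x')\lesssim\varphi_V(x-m_a)\lesssim f_a(x'). \tag{6}
$$
To see this, put $t=(x-m_a)/\sqrt V$ and $t'=(x'-m_a)/\sigma_a$. Both exceed $1$, and $|t-t'|=O(L^{1/4}+tL^{-3/2})$. If $t>L^{0.6}$, all terms in (6) are negligible. Otherwise $|t^2-t'^2|=O(L^{0.85})=o(L)$, and Mills' inequalities give (6).

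### A.2 Proof of Lemma 1

Let $F(s)=\mathbb E\max_a(m_a+s_aZ_a)$, with independent standard normal $Z_a$. This function is convex and is even in each coordinate, so it is nondecreasing in each $s_a\ge0$. In particular, $U$ is nondecreasing in each $y_a$.

For $\xi>0$, let $g(\xi)=U(y/\xi)=F(s(\xi))$. If $y_a=0$, then $s_a(\xi)$ is constant. Otherwise
$$
s_a(\xi)^2=(\beta-\bar\beta)+\frac{\alpha_a}{1+\xi r/(\alpha_ay_a)} .
$$
The square root of the second term is convex in $\xi$. Thus $s_a$ is the Euclidean norm of two nonnegative convex functions, and is convex. It follows that $g$ is convex. Also $g\le\mathbb E_jH$.

Convexity gives $g(1)\le\gamma g(1/\gamma)+(1-\gamma)\mathbb E_jH$, which is part 1.

For part 2, let $M_a=\max_{b\ne a}\mu_b$. The function $U$ is continuously differentiable in the coordinates with $y_a>0$, and
$$
\frac{\partial U}{\partial y_a}=\frac{\alpha_a(y)^2}{2r}\,\mathbb E_j\varphi_{V_a}(M_a-m_a). \tag{7}
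$$
At an optimum these derivatives share a value $\Lambda_j$, so $g'(1)=-\Lambda_jN$. Therefore $g(\xi)\ge g(1)-\Lambda_jN(\xi-1)$. Letting $\xi\downarrow0$ gives the first inequality, and taking $\xi=1/\gamma$ gives the second. ∎

### A.3 Proof of Lemma 2

Fix the arm $a$ and the optimal plan $y$.

*Step 1: an exchange.* Define extra samples by $d_a=L^2(1+y_a)$, $d_b=L^2$ for contenders $b$, and $d_b=0$ for all other arms. Then $|d|\le K^{o(1)}(1+y_a)$, so $|d|/N$ is polynomially small.

Put $\gamma=1-|d|/N$ and $y''=\gamma y+d$. Let $y'$ agree with $y''$ except that $y'_a=\gamma y_a$. The plan $y''$ is feasible, so Lemma 1 gives
$$
U(y)-2\Lambda_j|d|\le U(\gamma y)\le U(y')\le U(y'')\le U(y). \tag{8}
$$

Let $M=\max_{b\ne a}\mu_b$ under $y'$. Integrate (7) over the second half of the segment from $y'$ to $y''$. On that half, the planned residual variance of arm $a$ lies between $c/d_a$ and $2/d_a$. Hence, for some $V\in[\sigma_a^2-3L^{-2},\sigma_a^2]$,
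$$
U(y'')-U(y')\ge\frac c{d_a}\,\mathbb E_j\varphi_V(M-m_a).
$$
With (8), this gives $\mathbb E_j\varphi_V(M-m_a)\lesssim\Lambda_j(1+y_a)^2$. It remains to show that $p_{j,a}\lesssim\mathbb E_j\varphi_V(M-m_a)$.

*Step 2: comparing $M$ with $H_{-a}$.* Let $G$ be the distribution function of $M$, let $x_0=u-5$, and take $x\ge x_0$.

If $b\ne a$ is not a contender, then $m_b<x$ and $V_b\le\sigma_b^2$. So $\mathbb P_j(h_b\le x)\le\mathbb P_j(\mu_b\le x)$. If $b$ is a contender, then $w_b\le2L^{-2}$. So $\mathbb P_j(h_b\le x)\le\mathbb P_j(\mu_b\le x+1)$ up to a negligible term.

Multiplying over $b$ gives $\mathbb P_j(H_{-a}\le x)\le G(x+1)$ up to a negligible term. Since $f_a$ is decreasing with values in $[0,1]$, this and (G3) imply
$$
p_{j,a}\lesssim\mathbb E_jf_a\big((M-1)\vee x_0\big). \tag{9}
$$

*Step 3: the lower tail of $M$.* The plan that divides $N$ equally over $D$ has $w_b=O(L^{-2})$ on $D$. Its value is at least $\mathbb E_j\max_{b\in D}h_b-O(u/L)$, which is at least $u-1-o(1)$ by (G1) and (G3). Moreover, $\Lambda_j|d|\le u|d|/N=o(1)$. So (8) gives $U(y')\ge u-2$.

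The maximum of the $\mu_b$ has variance at most $1$, by the Gaussian Poincaré inequality. By Chebyshev's inequality, under $y'$ it is at most $x_0$ with probability at most $1/9$. The variable $\mu_a$ is independent of $M$ and is at most $x_0$ with probability at least $1/2$. Hence $G(x_0)\le2/9$. By (G1), $G(3L)\ge1/2$.

The function $G$ is a product of possibly degenerate Gaussian distribution functions, so it is log-concave. If $G(x_0)>0$, it follows that
$$
\log G(x_0+1)-\log G(x_0)\ge\frac{\log(9/4)}{3L}\ge\frac1{4L}.
$$
In all cases, therefore, $G(x_0)\le4L\,\mathbb P_j(x_0<M\le x_0+1)$.

*Step 4: conclusion.* The integrand in (9) equals $f_a(x_0)$ whenever $M\le x_0+1$. Step 3 and (6) now give
$$
p_{j,a}\lesssim(1+4L)\,\mathbb E_j\big[f_a((M-1)\vee x_0);\,M>x_0\big]\lesssim\mathbb E_j\varphi_V(M-m_a). \qquad ∎
$$

### A.4 Proof of Lemma 3

Consider the plan
$$
y_a=\begin{cases}
n,&a\text{ a contender},\\
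L^4+n\sqrt{p_{j,a}}\big/\sum_{b\in O_j}\sqrt{p_{j,b}},&a\text{ open},\\
L^4,&a\text{ closed}.
\end{cases}
$$
Its total is at most $K^{o(1)}N$. Scaling it down if necessary and applying Lemma 1 gives $\mathcal R_j\lesssim R(y)$.

Under $y$ we have $w_a\le3/y_a$. Put $\Delta_a=2L\sqrt{3/y_a}\le1$. If $a^*$ is the best arm, the loss $H-h_{\hat a}$ is at most $|h_{a^*}-\mu_{a^*}|+|h_{\hat a}-\mu_{\hat a}|$. The event that some $|h_a-\mu_a|$ exceeds $\Delta_a/2$ therefore contributes negligibly to $R(y)$.

Outside that event, suppose $\hat a\ne a^*$, and let $a$ be whichever of these two arms has the larger $\Delta_a$. Then the loss is at most $\Delta_a$, and $|h_a-H_{-a}|\le\Delta_a$. Thus
$$
R(y)\lesssim\sum_a\Delta_a\,\mathbb P_j\big(|h_a-H_{-a}|\le\Delta_a\big).
$$
We bound the three groups of terms separately.

Closed arms contribute negligibly, by (5) and (G3).

For an open arm, (6) and (G3) show that the probability is $\lesssim\Delta_ap_{j,a}$. The open arms therefore contribute
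$$
\lesssim\sum_{a\in O_j}\frac{p_{j,a}}{y_a}\le\frac1n\Big(\sum_{a\in O_j}\sqrt{p_{j,a}}\Big)^2 .
$$

Define $W_j$ as $n$ times the contribution of the contenders. They share the deterministic value $\Delta=2L\sqrt{3/n}$. Extending their sum to all arms and taking expectations under the prior gives
$$
\mathbb EW_j\le n\Delta K\,\mathbb P\big(|h_1-H_{-1}|\le\Delta\big)\lesssim n\Delta^2K\varphi_1(u-2)\lesssim1. \qquad ∎
$$

### A.5 Proof of Theorem 1

*Step 1: the first round.* By (G4), $|S_k|\lesssim K^{1-(k/u)^2}$ for $|k|\le u$, and $|S_k|\lesssim1$ otherwise. Apply Cauchy–Schwarz across the sets $S_k$ and within each of them. On $\mathcal G_j$, this gives
$$
\Big(\sum_{a\in O_j}\sqrt{p_{j,a}}\Big)^2\lesssim1+\sum_{|k|\le u}K^{1-(k/u)^2}\sum_{a\in S_k\cap O_j}p_{j,a}. \tag{10}
$$
On $\mathcal G_1$, an arm $a\in S_k$ with $|k|\le u$ satisfies
$$
p_{1,a}\lesssim\mathbb P_1(h_a\ge u-1)\lesssim K^{-\ell(k/u)}. \tag{11}
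$$
Since $\max\Psi=e_1>0$, Lemma 3 yields
$$
n\mathcal R_1\lesssim K^{e_1}+W_1\ \text{ on }\mathcal G_1,\qquad n\,\mathbb E\mathcal R_1\lesssim K^{e_1}. \tag{12}
$$

Let $A$ be the event that $\mathcal G_1$ holds and round 1 has no contender. A union bound gives $\mathbb P(A^c)\lesssim K^{1-1/v}$. On $A$, all arms are open and $W_1=0$. Lemma 1, (12) and (4) then give $\Lambda_1\lesssim K^{-\ell(z_1)}$.

The standard normal tail satisfies $\bar\Phi(t+s)\le\exp(-s^2/2)\bar\Phi(t)$ for $s,t\ge0$. With (G2), this shows that on $A$,
$$
\mathbb P_1(H>u+L^{0.46})\le\exp\big(L^{0.9}-L^{0.92}/2\big)\le1/2 .
$$
Fix $z\in(z_1,z_0]$. On $A$, every arm with $\zeta_a\ge zu$ therefore has
$$
p_{1,a}\ge\tfrac12\mathbb P_1(h_a>u+L^{0.46})\ge K^{-\ell(z)-o(1)}.
$$
As $\ell(z)<\ell(z_1)$, Lemma 2 with $\epsilon=1/2$ provides $\eta>0$ such that
$$
\text{on }A,\text{ every arm with }\zeta_a\ge zu\text{ has }y_a\ge K^\eta\text{ in round 1.} \tag{13}
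$$

*Step 2: upper bounds in cases (a) and (b).* Suppose that $n\,\mathbb E\mathcal R_j\lesssim K^{e_j}$ with $e_j>0$. Fix $|k|\le u$ and write $z=k/u$. We bound
$$
\Sigma_k=\mathbb E\Big[\sum_{a\in S_k\cap O_{j+1}}p_{j+1,a};\ \mathcal G_{j+1}\Big]
$$
in two ways.

First, the martingale property and (11) give $\Sigma_k\lesssim K^{1-z^2-\ell(z)}$.

Second, an arm in $O_{j+1}$ was open in round $j$ and had $y_a\le C\sqrt L$, because a constant fraction of that plan was executed. These two conditions are determined in round $j$. Conditioning on round $j$ and applying Lemmas 2 and 1 gives
$$
\Sigma_k\lesssim K^{1-z^2}\,\mathbb E\Lambda_j\lesssim K^{1-z^2}K^{e_j}/n^2 .
$$

Substituting both bounds into (10) and Lemma 3, we obtain
$$
n\,\mathbb E\mathcal R_{j+1}\lesssim1+\max_{|z|\le1}K^{\min\{\Psi(z),\ e_j-2\delta-2z^2\}}. \tag{14}
$$
Both expressions in the minimum equal $e_{j+1}$ at $z=z_j$. The first increases on $z\le z_j$. If $z_j\ge0$, the second decreases on $z\ge z_j$, and so $n\,\mathbb E\mathcal R_{j+1}\lesssim K^{e_{j+1}^+}$. Once the bound has reached exponent $0$, it persists by (1). Induction from (12) proves the upper bound in case (a).

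When $\delta=0$, the inequalities $0<z_{j-1}\le z_0$ imply $\ell(z_j)=2-\Psi(z_{j-1})<2-\Psi(0)=\ell(0)$. Hence every $z_j$ is positive. By continuity, $z_{J-1}>0$ also holds for small $\delta>0$.

For case (b), we may assume that some $j\le J-1$ has $z_j<0$. Take the first such $j$. The preceding induction gives $n\,\mathbb E\mathcal R_j\lesssim K^{e_j^+}$. If $e_j\le0$, we are done. Otherwise,
$$
e_j-2\delta=2-\ell(z_j)<2-\frac1{1-v}\le0,
$$
so (14) and (1) give $n\mathfrak R\lesssim1$.

*Step 3: the bound $e_2^+$.* Case (a) covers $J=1$, and case (b) covers $v\ge1/2$. Let $J\ge2$ and $v<1/2$. By (1) and (12),
$$
n\,\mathbb E[\mathcal R_2;A^c]\le n\,\mathbb E[\mathcal R_1;A^c]\lesssim K^{e_1+1-1/v}+1\lesssim1 .
$$
Fix $z\in(z_1,z_0)$. By (13), on $A$ every arm in $O_2$ has $\zeta_a<zu$. Lemma 3, (10), (11) and the martingale property give $n\,\mathbb E[\mathcal R_2;A]\lesssim1+K^{\Psi(z)}$.

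Letting $z\downarrow z_1$ shows that $n\,\mathbb E\mathcal R_2\lesssim K^{e_2^+}$. With (1), this proves the upper bound in case (c) and the last assertion of the theorem.

*Step 4: the marginal value of a neglected arm.* Call an arm *dormant* in round $j$ if $\zeta_a\le z_0u$ and $y_a\le1/K$ in all earlier rounds.

In a round with $y_a\le1/K$, the posterior variance of $h_a$ falls by $O(1/K)$. The increment of its posterior mean is conditionally centered Gaussian with that variance. By a union bound, with probability tending to one, all arms dormant in round $j$ satisfy
$$
m_a=\sqrt{v_K}\,\zeta_a+o(1),\qquad\sigma_a^2=1-v+o(1) \tag{15}
$$
uniformly in rounds $1,\dots,j$. In particular, they are open.

Work on this event and on $A\cap\mathcal G_j$. By (13) with $z=z_0$, every arm with $\zeta_b\ge z_0u$ has polynomially small $w_b$ under the optimal plan of round $j$. By (G3), $M_a\ge u-2$ then holds for every $a$, except with negligible probability.

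Suppose a dormant arm has $y_a>1/K$. Then $V_a\ge c/K$, so $\varphi_{V_a}\le C\sqrt K$. Also, $\varphi_V(x)$ increases in $V$ for $V\le x^2$. Equation (7) therefore gives
$$
\Lambda_j\lesssim\varphi_{\sigma_a^2}(u-2-m_a). \tag{16}
$$

*Step 5: the lower bound.* We show by induction that, for every $j\le J$ with $e_j>0$ and every $\epsilon>0$, the following hold with probability tending to one:

- (L1) $\Lambda_j\ge K^{-\ell(z_j)-\epsilon}$.
- (L2) Every arm with $\zeta_a\le(z_j-\epsilon)u$ has $y_a\le1/K$ in rounds $1,\dots,j$.

The claims about random quantities below also hold with probability tending to one.

For a small $\eta>0$, let
$$
S=\{a:\ z_{j-1}-2\eta\le\zeta_a/u\le z_{j-1}-\eta\}.
$$
These arms are dormant in round $j$. This is immediate for $j=1$, and follows from (L2) for the previous round otherwise. Since $\Psi(z_{j-1})=e_j>0$, we have $|z_{j-1}|<1$. Binomial concentration gives $|S|\ge K^{1-z_{j-1}^2-O(\eta)}$, a positive power of $K$.

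Because $\mathbb P(H>u+1)\to0$, Markov's inequality gives $\mathbb P_j(H\le u+1)\ge1/2$. By (15), every $a\in S$ then has
$$
p_{j,a}\ge\tfrac12\mathbb P_j(h_a>u+1)\ge K^{-\ell(z_{j-1})-O(\eta)} .
$$
Some arm in $S$ has $y_a\le n/|S|$. Applying Lemma 2 to that arm yields
$$
\Lambda_j\ge K^{-\ell(z_{j-1})-O(\eta)}\,\frac{|S|^2}{n^2}\ge K^{-\ell(z_{j-1})-2z_{j-1}^2-2\delta-O(\eta)}=K^{-\ell(z_j)-O(\eta)} .
$$
As $\eta$ is arbitrary, (L1) follows.

Now take any arm with $\zeta_a\le(z_j-\epsilon)u$. It is dormant in round $j$, because $z_j\le z_{j-1}$. If it had $y_a>1/K$, then (15) and (16) would give $\Lambda_j\lesssim K^{-\ell(z_j-\epsilon)}$. Since $\ell(z_j-\epsilon)>\ell(z_j)$, this contradicts (L1) with a sufficiently small tolerance. This proves (L2).

If $e_J>0$, then (1), Lemma 1, (L1) and (4) give
$$
n\mathfrak R\ge cn^2\,\mathbb E\Lambda_J\ge K^{2+2\delta-\ell(z_J)-o(1)}=K^{e_J-o(1)} .
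$$
If $e_J\le0$, the lower bound follows from (2). ∎

### A.6 Proof of Proposition 1

In part 1, every arm has $\alpha_a\le L^{-1/2}$ before the last batch, so no arm is open. Lemma 3 gives $n\mathfrak R\lesssim1$. The lower bound in (2) holds for every policy and matches this.

In part 2, round 1 has no contender, and $p_{1,a}=1/K$ by symmetry. Lemmas 3 and 1 give $\Lambda_1\lesssim K/n^2$. Lemma 2 with $\epsilon=1$ then shows that every arm has $y_a\ge K^{\delta-o(1)}$. A constant fraction of this plan is executed, so part 1 applies. ∎

### A.7 Proof of Corollary 1

Choose $\delta>0$ so small that $z_{T-1}>0$ at $v=Q$. For $j\le T$, we then have
$$
e_j=\Psi(z_{j-1})>\Psi(0)=\frac{1-2Q}{1-Q}.
$$
Theorem 1(a) and Proposition 1 give part 1.

For part 2, let $q\downarrow0$. The explained share of the two proxy planners tends to $Q$, so the strict inequalities above persist. The explained share of RHO tends to $0$, and
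$$
z_1=\frac{1-\sqrt{(1-v)\big(\tfrac2{2-v}+2\delta\big)}}{\sqrt v}\longrightarrow-\infty .
$$
Thus $e_2<0$ for small $q$, and Theorem 1 shows that RHO has exponent $0$.

For part 3, regard $e_2$ for RHO as a function of $q$. It is negative for small $q$, and positive when $q/(1+q)=Q$. So $q_*=\inf\{q:e_2>0\}$ is positive and finite. Choose $q'<(1+\eta)q_*$ with $e_2>0$, and put $q=q'/(1+\eta)<q_*$. Multiplying all batch sizes by $1+\eta$ changes $q$ to $q'$ and leaves $\delta$ unchanged. Theorem 1(c) completes the proof. ∎

### A.8 Proof of Corollary 2

Here $\delta=0$, so all $z_j$ are positive and Theorem 1(a) applies.

For part 1, Table 1 shows that the proxy planners have a common explained share, which is larger than that of RHO. It suffices to show that each $e_j$ strictly decreases in $v$.

For fixed $0\le z<\sqrt v$, the value $\ell(z)$ strictly increases in $v$, because
$$
\frac{d}{ds}\,\frac{1-sz}{\sqrt{1-s^2}}=\frac{s-z}{(1-s^2)^{3/2}} .
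$$
Take $v'>v$ close enough that $z_0'<\sqrt v$, where primes mark quantities computed at $v'$. Then $e'_{j+1}<\Psi(z_j')$ for all $j\ge0$, with $\Psi$ computed at $v$. In particular, $e_1'<e_1$.

If $e_j'<e_j$, then also $e_{j+1}'=e_j'-2(z_j')^2<e_j-2(z_j')^2$. By the observation following (14),
$$
e_{j+1}'<\min\{\Psi(z_j'),\ e_j-2(z_j')^2\}\le e_{j+1}.
$$
Finitely many such steps cover any compact interval of values of $v$ in $(0,1)$. This proves part 1.

For part 2, RHO has $v=q/(1+q)$ with $q=\kappa/T$. When $T=2$, its exponent is $e_1=2/(2+q)=4/(4+\kappa)$. For every $T$, we have $e_{T-1}>\Psi(0)=1-\kappa/T$. Finally, $1-\kappa/T\ge4/(4+\kappa)$ exactly when $T\ge\kappa+4$. ∎
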